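# One Applicant at a Time: A Short Proof of Minimal Interference for India's EWS-last Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** India's reservation for Economically Weaker Sections (EWS) is closed to the beneficiaries of its caste-based reservations. Suppose that this exclusion is lifted, that positions are identical and ranked by one strict merit list, and that the caste-based categories are disjoint. Sönmez and Ünver proved that anyone who then loses a position when EWS is processed last also loses it under every rule obeying three mandates of the Supreme Court. This paper gives a short, self-contained proof. Read in merit order, the mandates become two conditions on each applicant's turn, and the theorem follows from one inequality between running counts and a subtraction. The paper also gives short proofs of their other three main theorems, without appeal to matroid theory.

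> *… it is an error to believe that rigor in the proof is the enemy of simplicity.*
>
> David Hilbert (1902)

## 1. Introduction

India sets aside government jobs and university seats for Scheduled Castes, Scheduled Tribes and Other Backward Classes through *vertical reservations (VR)*. In 2019, the 103rd Constitutional Amendment added a reservation for *Economically Weaker Sections (EWS)* and barred these three groups from it. A divided Supreme Court sustained the bar in *Janhit Abhiyan (2022)*.

If the bar were lifted, some applicants would qualify for two reservations, and many rules would obey the mandates of *Indra Sawhney (1992)*. Sönmez and Ünver (2024) single out three: EWS may be processed last, directly after the open category, or jointly with the other reservations. Their leading result, Theorem 1 below, concerns identical positions, one strict merit list and disjoint caste-based categories. It says that processing EWS last displaces the smallest possible set of current recipients, in the sense of inclusion.

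### 1.1. Categories or Applicants?

The rules are defined category by category, and the original proof follows that format. An arbitrary rule obeying the mandates has no processing order, so several lemmas are needed before it can be compared with the EWS-last rule.

All rules do share the merit order of the applicants. Call the applicants in that order, and compare the EWS-last rule with any rival that obeys the mandates. At every turn, the EWS-last rule has filled at least as many positions in each category other than EWS. Consequently, while the rival still has an EWS position left, it admits everyone whom the EWS-last rule admits. Up to that point, the EWS-last rule has filled no more positions in total and no fewer outside EWS. So it too has an EWS position left. This is the whole argument, and Appendix A.2 writes it out.

### 1.2. Organization of the Rest of the Paper

Section 2 sets up the model. Section 3 states the four main theorems of Sönmez and Ünver, with their numbering and at full strength, and reviews earlier work. Section 4 compares the old and new proofs, and Section 5 concludes. All proofs are in the Appendix, and none relies on an outside result.

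## 2. Model and Preliminary Analysis

A *choice rule* specifies an outcome for every set of applicants. Each axiom and conclusion below concerns one such set at a time. It therefore suffices to fix an arbitrary finite set $I$ and study outcomes for $I$.

Merit scores are distinct. Label the applicants $1,\dots,|I|$ from the highest score to the lowest, and say that $j$ **precedes** $i$ if $j<i$.

### 2.1. Vertical Reservations

Let $\mathcal R$ be the finite set of **VR-protected categories**, let $o$ be the **open category**, and put $\mathcal V=\mathcal R\cup\{o\}$. Category $v$ has $q^v\ge 0$ positions and a set $\mathcal E^v\subseteq I$ of eligible applicants, with $\mathcal E^o=I$.

**Definition 1.** A **matching** is a map $\mu:I\to\mathcal V\cup\{\emptyset\}$ such that $\mu^{-1}(v)\subseteq\mathcal E^v$ and $|\mu^{-1}(v)|\le q^v$ for every $v\in\mathcal V$. Its set of **admitted** applicants is $\widehat\mu=\mu^{-1}(\mathcal V)$.

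The members of $\mu^{-1}(v)$ are the **holders** of $v$. Category $v$ is **full** if it has $q^v$ holders.

### 2.2. Primary Axioms

**Definition 2.** A matching is **admissible** if it satisfies the three mandates of *Indra Sawhney (1992)*:

1. **Non-wastefulness.** If $i\in\mathcal E^v$ is not admitted, then $v$ is full.
2. **No justified envy.** If $i\in\mathcal E^v$ is not admitted, then all holders of $v$ precede $i$.
3. **Compliance with VR protections.** If $i$ holds a VR-protected position, then $o$ is full and all its holders precede $i$.

The proofs use the running counts

$$n^v_\mu(i)=\big|\{j<i:\mu(j)=v\}\big|.$$

**Definition 3.** Category $v$ is **available** to $i$ under $\mu$ if $i\in\mathcal E^v$ and $n^v_\mu(i)<q^v$.

The category that an applicant holds is always available to her.

**Lemma 1.** *A matching is admissible if and only if*

**(A)** *every applicant to whom some category is available is admitted, and*

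**(B)** *every applicant to whom $o$ is available holds an open position.*

By (B), the holders of $o$ in an admissible matching are exactly the applicants $i\le q^o$.

### 2.3. Sequential Choice Rules

A **sequential choice rule** processes the categories in a fixed order of precedence. Each category $v$ takes the first $q^v$ eligible applicants who are still unmatched, or all of them if there are fewer.

**Lemma 2.** *The outcome of a sequential choice rule is the unique matching in which every applicant holds the first category available to her in the order of precedence, and is unmatched if none is available.*

In particular, this outcome satisfies (A). It is admissible whenever $o$ is processed first.

## 3. Three Choice Rules and Their Foundations

Sections 3.1 and 3.2 use the following **EWS setting**. The set $\mathcal R$ consists of the EWS category $e$ and a set $\mathcal R^0$ of caste-based categories. The sets $\mathcal E^c$, for $c\in\mathcal R^0$, are pairwise disjoint. Their union is $\mathcal M$, and $\mathcal F=I\setminus\mathcal M$ is the set of applicants from the **forward** classes. The applicants who meet the financial criterion form a set $\mathcal J\subseteq I$.

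Under **current eligibility**, $\mathcal E^e=\mathcal F\cap\mathcal J$. Under **scope-increased eligibility**, $\mathcal E^e=\mathcal J$. Three sequential outcomes are of interest.

| Outcome | Rule | Eligibility | Order of precedence |
|---|---|---|---|
| $\omega$ | Over-and-Above (O&A) | current | $o$, then $\mathcal R^0$, then $e$ |
| $\lambda$ | EWS-last O&A | scope-increased | $o$, then $\mathcal R^0$, then $e$ |
| $\varphi$ | EWS-first O&A | scope-increased | $o$, then $e$, then $\mathcal R^0$ |

Disjoint categories do not compete for applicants. Hence the order within $\mathcal R^0$ is immaterial, and for $\omega$ so is the order within $\mathcal R$. By construction, $\omega$ and $\lambda$ have the same holders in every category other than $e$.

### 3.1. The Case for Processing EWS Last

**Theorem 1.** *In the EWS setting, let $\mu$ be any admissible matching under scope-increased eligibility. Then*

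$$\widehat\omega\setminus\widehat\lambda\;\subseteq\;\widehat\omega\setminus\widehat\mu\;\subseteq\;\mathcal F\cap\mathcal J.$$

Thus only poor members of the forward classes can be displaced, and each displacement under the EWS-last rule is unavoidable. The next result concerns when the admitted set does not change at all.

**Definition 4.** A matching **complies with the Equality Code** if, whenever it admits some $i\in\mathcal F\cap\mathcal J$, it also admits every member of $\mathcal M\cap\mathcal J$ who precedes $i$.

**Theorem 2.** *In the EWS setting:*

1. *If $\omega$ complies with the Equality Code, then $\widehat\omega\subseteq\widehat\lambda$. If in addition $|\mathcal F\cap\mathcal J|\ge q^o+q^e$, then $\widehat\omega=\widehat\lambda$.*
2. *If $\widehat\omega=\widehat\lambda$, then $\omega$ complies with the Equality Code.*

This is the stronger form of Theorem 2 that Sönmez and Ünver give in their appendix.

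### 3.2. The Case for Processing EWS First

**Definition 5.** A matching **respects mobility from reparatory categories to EWS** if, whenever some $i\in\mathcal E^e$ holds a caste-based position, $e$ is full and all its holders precede $i$.

**Theorem 3.** *In the EWS setting with scope-increased eligibility, a matching is admissible and respects mobility from reparatory categories to EWS if and only if it equals $\varphi$.*

### 3.3. The Case for Simultaneous Processing

Now let the VR-protected categories overlap arbitrarily. Call a set of applicants **assignable** if its members can all receive distinct VR-protected positions for which they are eligible.

The **meritorious O&A** rule gives the open positions to the applicants $i\le q^o$. Then, starting from the empty set, it repeatedly adds the first remaining applicant who keeps the set assignable, and it stops when there is none. The resulting set $G$ is placed in VR-protected positions in any feasible way. Let $\gamma$ be such an outcome.

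Sönmez and Ünver phrase each step as increasing the maximum number of VR-protected positions that the set can fill. The two descriptions agree, because that number equals the size of the set at every step.

**Definition 6.** A set $S\subseteq I$ **Gale dominates** $T\subseteq I$ if $|S|\ge|T|$ and, for each $\ell\le|T|$, the $\ell$-th member of $S$ equals or precedes the $\ell$-th member of $T$.

**Theorem 4.** *For arbitrary eligibility sets of the VR-protected categories, $\gamma$ is admissible, and $\widehat\gamma$ Gale dominates $\widehat\mu$ for every admissible matching $\mu$.*

### 3.4. Related Literature

All four theorems are due to Sönmez and Ünver (2024), whose proof of Theorem 1 is the only earlier one I know. The axioms follow Sönmez and Yenmez (2022). Aygün and Turhan (2023) give an axiomatic treatment of the O&A rule for disjoint categories.

The closest methodological precedent is Pathak, Sönmez, Ünver and Yenmez (2024). They show that the non-wasteful, priority-respecting matchings of a reserve system are the outcomes of deferred acceptance under artificial preferences over categories, and that a common preference gives a sequential rule. With one merit order, deferred acceptance becomes a serial dictatorship of the applicants (Balinski and Sönmez, 1999). Lemmas 1 and 2 are elementary instances of these ideas. Comparing running counts is the familiar "greedy stays ahead" method (Kleinberg and Tardos, 2006).

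The effects of precedence are studied by Kominers and Sönmez (2016) and by Dur, Kominers, Pathak and Sönmez (2018). More recently, Doğan, Imamura and Yenmez (2026) compare the two orders of two overlapping reserves for rules that maximize reserve utilization. Theorem 1 differs from such comparisons because its rival matching need not come from any order of categories.

The proof of Theorem 4 specializes classical reasoning. It combines the greedy principle of Gale (1968) with a form of the alternating-path argument behind transversal matroids (Edmonds and Fulkerson, 1965).

## 4. Comparison with the Original Proofs

The original proof of Theorem 1 draws on five lemmas:

- a characterization of serial dictatorship within one category;
- a representation of each component of an admissible rule as a serial dictatorship on the applicants left by the other components;
- two lemmas verifying the axioms for sequential rules;
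- an identification of the holders of open positions.

It then compares both the sizes and the lowest scores of the sets chosen by each caste-based category. A count of all reserved positions finally yields a contradiction.

The proof here retains a count, namely the subtraction in Appendix A.2, but removes most of what led up to it. The rival matching needs no representation, and the axioms enter only through their restatement as (A) and (B). The single inequality (1) replaces the separate comparisons of sizes and scores, and the argument is direct.

The other proofs shorten as well. Theorem 2 reduces to asking whether one set is an initial segment of another. Theorem 3 becomes an instance of Lemma 2. For Theorem 4, the original proof cites the theorems of Edmonds and Fulkerson and of Gale, while Appendix A.4 proves what is needed in two paragraphs.

## 5. Epilogue: The Role of Disjoint Categories

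The proof of Theorem 1 uses disjointness of the caste-based categories only to obtain inequality (1). This assumption cannot be dropped.

Suppose there are no open positions, and that categories $a,b,e$ have one position each and are processed in that order. Applicant 1 belongs to both $a$ and $b$, applicant 2 belongs to $a$, and applicant 3 is from a forward class. Let $\mathcal J=\{2,3\}$. Then $\widehat\omega=\{1,3\}$ and $\widehat\lambda=\{1,2\}$, so processing EWS last displaces applicant 3. Yet the admissible matching $1\mapsto b$, $2\mapsto a$, $3\mapsto e$ displaces nobody.

## Appendix A. Proofs

### A.1. Proofs of Preliminary Results in Section 2

***Proof of Lemma 1.*** By Definition 3, for $i\in\mathcal E^v$,

$$v\text{ is unavailable to }i\iff v\text{ is full and all its holders precede }i.\tag{$*$}$$

So the first two mandates together say that no category is available to an unmatched applicant. This is (A). The third says that an applicant to whom $o$ is available holds no VR-protected position. Given (A), this is (B). ∎

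***Proof of Lemma 2.*** Suppose $i\in\mathcal E^v$ is still unmatched when $v$ is processed. She is taken exactly when fewer than $q^v$ of those taken by $v$ precede her, that is, when $v$ is available to her. So the outcome has the stated property. Availability to $i$ depends only on the assignments of $1,\dots,i-1$, so by induction only one matching has this property. ∎

### A.2. Proofs of Results in Section 3.1

***Proof of Theorem 1.*** The key inequality is

$$n^v_\mu(i)\le n^v_\lambda(i)\qquad\text{for all } i\in I\text{ and all } v\ne e.\tag{1}$$

For $v=o$ it is an equality, since both matchings give the open positions to the applicants $j\le q^o$. For $v\in\mathcal R^0$, let $k$ be the number of $j\in\mathcal E^v$ with $q^o<j<i$. The left side of (1) is at most $\min\{k,q^v\}$. The right side equals $\min\{k,q^v\}$, because the caste-based categories are disjoint and $\lambda$ processes them before $e$. This proves (1).

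If $\lambda$ admits $j$ through a category $v\ne e$, then (1) shows that $v$ is also available to $j$ under $\mu$. By (A),

$$\mu\text{ admits everyone whom }\lambda\text{ admits outside } e.\tag{2}$$

Now suppose $\mu(i)=e$. Under $\mu$, category $e$ is then available to every member of $\mathcal J$ who precedes $i$, so all of them are admitted. Together with (2), this shows that $\mu$ admits every $j<i$ whom $\lambda$ admits. Hence

$$\sum_{v\in\mathcal V}n^v_\lambda(i)\le\sum_{v\in\mathcal V}n^v_\mu(i).$$

Subtracting the terms with $v\ne e$ and using (1) gives $n^e_\lambda(i)\le n^e_\mu(i)<q^e$. So $e$ is available to $i$ under $\lambda$. By Lemma 2,

$$\lambda\text{ admits everyone whom }\mu\text{ admits through } e.\tag{3}$$

Recall that $\omega$ and $\lambda$ have the same holders outside $e$. By this and (2), every member of $\widehat\omega\setminus\widehat\lambda$ or of $\widehat\omega\setminus\widehat\mu$ holds an EWS position under $\omega$, and so lies in $\mathcal F\cap\mathcal J$. Finally, a member of $\mathcal F$ who is admitted by $\mu$ holds an open position or an EWS position. In the first case she holds an open position under $\lambda$ too, and in the second case $\lambda$ admits her by (3). Therefore $\widehat\omega\setminus\widehat\lambda\subseteq\widehat\omega\setminus\widehat\mu$. ∎

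***Proof of Theorem 2.*** Let $P$ be the set of members of $\mathcal J$ who remain unmatched after $o$ and $\mathcal R^0$ are processed. Then $L=\lambda^{-1}(e)$ consists of the first $\min\{q^e,|P|\}$ members of $P$, and $W=\omega^{-1}(e)$ consists of the first $\min\{q^e,|P\cap\mathcal F|\}$ members of $P\cap\mathcal F$. Since the other holders coincide, comparing $\widehat\omega$ with $\widehat\lambda$ amounts to comparing $W$ with $L$.

The members of $\mathcal M\cap\mathcal J$ whom $\omega$ rejects form the set $P\cap\mathcal M$. The members of $\mathcal F\cap\mathcal J$ whom it admits are those of $W$, together with some holders of open positions, who precede all of $P$. So $\omega$ complies with the Equality Code exactly when no member of $P\cap\mathcal M$ precedes a member of $W$. Equivalently, $W$ is an initial segment of $P$.

If $W$ is an initial segment of $P$, then $W\subseteq L$, because $|W|\le q^e$. If also $|\mathcal F\cap\mathcal J|\ge q^o+q^e$, then $|P\cap\mathcal F|\ge q^e$, so $|W|=q^e$ and $W=L$. Conversely, if $W=L$, then $W$ is an initial segment of $P$. ∎

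### A.3. Proof of the Result in Section 3.2

***Proof of Theorem 3.*** By $(*)$, respecting mobility means that an applicant to whom $e$ is available holds no caste-based position. This condition, (A) and (B) together are equivalent to the following prescription. Each applicant receives $o$ if it is available, otherwise $e$ if it is available, otherwise her caste-based category if she has one and it is available, and otherwise nothing. By Lemma 2, a matching follows this prescription if and only if it equals $\varphi$. ∎

### A.4. Proof of the Result in Section 3.3

***Proof of Theorem 4.*** Fix $t\in I$, and let $K=\{j:q^o<j\le t\}$ and $H=G\cap K$. Subsets of assignable sets are assignable, so $H$ is assignable.

*The set $H$ is maximal among the assignable subsets of $K$.* Suppose that $H\cup\{i\}$ were assignable for some $i\in K\setminus H$. Whenever the set built so far lies in $K$, it lies in $H$, so $i$ could be added to it. The procedure therefore continues, and its next choice equals or precedes $i$ and again lies in $K$. By induction the procedure would never stop, which is impossible.

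*No assignable set $S\subseteq K$ is larger than $H$.* Give the members of $H$ distinct VR-protected positions for which they are eligible, and call these their *homes*. Start from a feasible placement of $S$. While some member of $H$ is unplaced, put her in her home and remove its occupant, if there is one. The number of placed applicants never falls. Nobody is removed from her own home, so the process ends after at most $|H|$ moves. The final placed set is an assignable subset of $K$ containing $H$, so by maximality it equals $H$. Thus $|S|\le|H|$.

For an admissible $\mu$, the set $S=\widehat\mu\cap K$ is assignable, and $\mu$ and $\gamma$ have the same holders of $o$. Hence

$$\big|\widehat\mu\cap\{1,\dots,t\}\big|\le\big|\widehat\gamma\cap\{1,\dots,t\}\big|\qquad\text{for every }t\in I.$$

Taking $t$ to be the $\ell$-th member of $\widehat\mu$, for each $\ell$, gives Gale domination.

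Finally, $\gamma$ satisfies (B) by construction. If a category were available to an applicant $t$ whom $\gamma$ rejects, that category would be VR-protected. Then $t\in K\setminus H$ and $H\cup\{t\}$ would be assignable, contradicting maximality. So (A) holds, and $\gamma$ is admissible by Lemma 1. ∎
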